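# A short proof of stability for relaxed stochastic stress-constrained weight minimization of trusses

Claude

*Autonomous unpublished manuscript*

**Abstract** Minimum-weight trusses under a random load are studied, with a positive bound on the expected violation of the stress constraints. Evgrafov and Patriksson proved that the optimal solutions are stable when the probability densities converge almost everywhere. We give a short, self-contained proof, valid for any bounded measurable load that the ground structure can carry almost surely. Dividing each force by the square root of the bar volume turns the state into the least-norm solution of a linear system. For a fixed load, the stress violation is then a continuous extended-valued function of the design, even where bars vanish. Stability follows by bounded convergence and Fatou's lemma. For continuous loads on a compact metric space, a separate short argument gives stability of the optimal designs under weak convergence alone.

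**Key words** stochastic programming, truss topology, stress constraints, stability, least-norm solution

## 1 Introduction

The distribution of the loads on a structure is seldom known exactly, so an optimal design should not be sensitive to small errors in it. Minimum-weight trusses with almost sure stress constraints fail this test. Evgrafov and Patriksson (2003a) therefore relaxed the constraints, and their main result, Theorem 4, states that the relaxed problem is stable. The purpose of this paper is to prove that theorem more simply.

A *design* is a vector $\mathbf x\in\mathbb R^m_+$ of bar volumes. Its weight is $w(\mathbf x)=\mathbf 1_m^T\mathbf x$, and $\mathcal I(\mathbf x)=\{i\mid x_i>0\}$ lists the bars that are present. Let $(\Omega,\mathcal S,\mathrm P)$ be a probability space. In the scenario $\omega\in\Omega$, the bar forces multiplied by the bar lengths solve

$$
(\mathcal C)_{\mathbf x}(\omega)\qquad \min_{\mathbf s}\ \frac12\sum_{i=1}^m\frac{s_i^2}{Ex_i}\quad\text{s.t.}\quad\sum_{i\in\mathcal I(\mathbf x)}\mathsf B_i^Ts_i=\mathbf f(\omega).
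$$

Here and below, $0/0=0$ and $a/0=\infty$ for $a>0$. The stress violation is measured by

$$
G(\mathbf x,\mathbf s)=\sum_{i=1}^m\frac{[\,|s_i|-\overline\sigma x_i]_+^2}{x_i},
$$

and for a fixed $\delta>0$ the relaxed problem is

$$
(\mathcal P^\delta)\quad\begin{cases}\min\limits_{(\mathbf x,\mathbf s(\cdot))} w(\mathbf x)\\[2mm] \text{s.t.}\begin{cases}\underline{\mathbf x}\le\mathbf x,\\ \int_\Omega G(\mathbf x,\mathbf s(\omega))\,\mathrm P(\mathrm d\omega)\le\delta,\\ \mathbf s(\omega)\text{ solves }(\mathcal C)_{\mathbf x}(\omega),\quad \mathrm P\text{-a.s.}\end{cases}\end{cases}
$$

The data are:

- the Young modulus $E>0$ and the stress limit $\overline\sigma\ge0$;
- the lower bound $\underline{\mathbf x}\in\mathbb R^m_+$;
- the $1\times n$ kinematic matrices $\mathsf B_i$;
- the load $\mathbf f:\Omega\to\mathbb R^n$.

Replacing $\mathrm P$ by another probability measure $\mathrm P_k$ gives the problem $(\mathcal P^\delta)^k$. Optimal values are denoted by $\operatorname{val}$. Throughout we assume:

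(A1) $\mathbf f$ is measurable and bounded;

(A2) for positive designs $\mathbf x$, the problem $(\mathcal C)_{\mathbf x}(\omega)$ is feasible $\mathrm P$-a.s.

In the original theorem $\mathbf f$ is continuous on a compact metric space, which implies (A1). Assumption (A2) is called (B1) there. The further assumption (B2) made there, which excludes the empty structure, will not be needed.

The original proof, the only one we know of, goes through a Slater-type lemma, an $\varepsilon$-perturbation theorem, and the continuity of the optimal value in $\delta$. It also imports five results from Evgrafov and Patriksson (2003b) and Evgrafov *et al.* (2003). These are an energy bound, the measurability of the forces, their continuity in $\omega$, their convergence under bounded expected energy, and their directionally Lipschitz dependence on the design. We replace this chain by a change of variables and one elementary lemma.

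Several ideas are borrowed. Evgrafov and Patriksson (2003a) already obtain a strictly feasible design by scaling up and adding a little material to every bar, and they prove feasibility of the limit by Fatou's lemma. We keep both steps. The closest predecessors of our lemma are the results on convergence of forces by Petersson (2001) and Evgrafov *et al.* (2003, Proposition 2.3). The change of variables is the usual reduction of weighted to ordinary least squares. The new variable, stress times the square root of volume, resembles the relaxed stresses of Bruggi (2008) and Le *et al.* (2010). For related work, see Nishioka and Kanno (2024) on extended-valued compliance, and Cromvik and Patriksson (2010) on the robustness of general stochastic programs with equilibrium constraints.

## 2 A convenient choice of state variables

The difficulty lies in the denominators $x_i$, which may vanish. The substitution $s_i=\sqrt{x_i}\,y_i$ removes them from the energy and from $G$ at the same time.

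Let $\mathsf A(\mathbf x)$ be the $n\times m$ matrix with columns $\sqrt{x_i}\,\mathsf B_i^T$. It is continuous on all of $\mathbb R^m_+$. We say that $\mathbf x$ *carries* $\mathbf f(\omega)$ if the system

$$
\mathsf A(\mathbf x)\mathbf y=\mathbf f(\omega)\tag{1}
$$

is solvable, that is, if $(\mathcal C)_{\mathbf x}(\omega)$ is feasible. In that case (1) has a unique solution of least Euclidean norm, given by the pseudoinverse:

$$
\mathbf y(\mathbf x,\omega):=\mathsf A(\mathbf x)^+\mathbf f(\omega).
$$

It vanishes outside $\mathcal I(\mathbf x)$, because the corresponding columns are zero.

The forces of finite energy are exactly those of the form $s_i=\sqrt{x_i}\,y_i$ with $\mathbf y$ vanishing outside $\mathcal I(\mathbf x)$. Their energy is $\|\mathbf y\|^2/(2E)$, and their equilibrium equation is (1). Hence, when feasible, $(\mathcal C)_{\mathbf x}(\omega)$ has the unique solution

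$$
s_i(\mathbf x,\omega):=\sqrt{x_i}\,y_i(\mathbf x,\omega),\qquad i=1,\dots,m.
$$

The value of $G$ at this solution is the sum in the following definition:

$$
g(\mathbf x,\omega):=\begin{cases}\displaystyle\sum_{i=1}^m\big[\,|y_i(\mathbf x,\omega)|-\overline\sigma\sqrt{x_i}\,\big]_+^2,&\text{if $\mathbf x$ carries $\mathbf f(\omega)$},\\ \infty,&\text{otherwise}.\end{cases}\tag{2}
$$

These formulas are measurable in $\omega$, and $\mathbf y(\mathbf x,\cdot)$ is bounded for each $\mathbf x$ by (A1). Put

$$
J(\mathbf x)=\int_\Omega g(\mathbf x,\omega)\,\mathrm P(\mathrm d\omega),\qquad J_k(\mathbf x)=\int_\Omega g(\mathbf x,\omega)\,\mathrm P_k(\mathrm d\omega).
$$

A design with $J(\mathbf x)<\infty$ carries the load $\mathrm P$-a.s. Thus $(\mathcal P^\delta)$ amounts to minimizing $w(\mathbf x)$ subject to $\mathbf x\ge\underline{\mathbf x}$ and $J(\mathbf x)\le\delta$, with the state equal to $\mathbf s(\mathbf x,\cdot)$ $\mathrm P$-a.s. The same holds for $(\mathcal P^\delta)^k$, with $J_k$ and $\mathrm P_k$.

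Finally, $\mathsf A(t\mathbf x)=\sqrt t\,\mathsf A(\mathbf x)$ gives $\mathbf y(t\mathbf x,\omega)=\mathbf y(\mathbf x,\omega)/\sqrt t$ for $t>0$. By (2),

$$
J(t\mathbf x)\le J(\mathbf x)/t,\qquad t\ge1.\tag{3}
$$

*Example 1 (A single bar).* Let $m=n=1$, $\mathsf B_1=\overline\sigma=1$, and $f(\omega)=\omega$ on $[0,1]$. Then $g(x,\omega)=[\omega-x]_+^2/x$. This function is discontinuous at the origin, since $g(0,0)=0$ while $g(\omega^2,\omega)\to1$ as $\omega\downarrow0$. For each *fixed* $\omega$, however, it is a continuous map from $[0,\infty)$ to $[0,\infty]$.

Section 3 shows that every truss has this last property. Section 4 deduces the stability theorem. Section 5, which is not needed for that proof, treats measures without densities.

## 3 An auxiliary result

**Lemma 1.** *Fix $\omega\in\Omega$, and let $\mathbf x_k\to\mathbf x$ in $\mathbb R^m_+$. Then $g(\mathbf x_k,\omega)\to g(\mathbf x,\omega)$ in $[0,\infty]$. If $\mathbf x$ carries $\mathbf f(\omega)$, then also $\mathbf y(\mathbf x_k,\omega)\to\mathbf y(\mathbf x,\omega)$, and*

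$$
g(\mathbf z,\omega)\le\|\mathbf y(\mathbf x,\omega)\|^2\qquad\text{for all }\mathbf z\ge\mathbf x.\tag{4}
$$

*Proof.* We omit $\omega$. Suppose first that $\mathbf x$ carries $\mathbf f$. Its forces balance the load in every design $\mathbf z$ with $\mathcal I(\mathbf z)\supset\mathcal I(\mathbf x)$. Such a design therefore carries $\mathbf f$, and comparing energies gives

$$
g(\mathbf z)\le\|\mathbf y(\mathbf z)\|^2\le\sum_{i\in\mathcal I(\mathbf x)}\frac{s_i(\mathbf x)^2}{z_i}=\sum_{i\in\mathcal I(\mathbf x)}\frac{x_i}{z_i}\,y_i(\mathbf x)^2.
$$

This proves (4). For large $k$ we may take $\mathbf z=\mathbf x_k$, so $\limsup_k\|\mathbf y(\mathbf x_k)\|\le\|\mathbf y(\mathbf x)\|$. Since $\mathsf A$ is continuous, every limit point of the bounded sequence $\{\mathbf y(\mathbf x_k)\}$ solves (1) and has norm at most $\|\mathbf y(\mathbf x)\|$. The least-norm solution is unique, so $\mathbf y(\mathbf x_k)\to\mathbf y(\mathbf x)$. By (2), $g(\mathbf x_k)\to g(\mathbf x)$.

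Now suppose that $\mathbf x$ does not carry $\mathbf f$. If $g(\mathbf x_k)$ were bounded along a subsequence, then by (2) those designs would carry $\mathbf f$ with $\mathbf y(\mathbf x_k)$ bounded. A limit point would solve (1), which is impossible. Hence $g(\mathbf x_k)\to\infty=g(\mathbf x)$. ∎

## 4 Stability with respect to the probability measure

The following statement contains Theorem 4 of Evgrafov and Patriksson (2003a), in which $\mu$ is the Lebesgue measure.

**Theorem 1.** *Assume* (A1) *and* (A2), *and let $\delta>0$. Suppose that $\mathrm P_k$ and $\mathrm P$ have densities $p_k$ and $p$ with respect to a measure $\mu$, and that $p_k\to p$ $\mu$-a.e. For each $k$, let $(\mathbf x_k,\mathbf s_k(\cdot))$ be optimal in $(\mathcal P^\delta)^k$.*

*Then $\{\mathbf x_k\}$ is bounded. Along any subsequence with $\mathbf x_k\to\mathbf x_0$, the states $\mathbf s_k(\cdot)$ converge $\mathrm P$-a.s. to $\mathbf s(\mathbf x_0,\cdot)$, and $(\mathbf x_0,\mathbf s(\mathbf x_0,\cdot))$ is optimal in $(\mathcal P^\delta)$. In particular, the sequence of solutions has limit points, all of them are optimal, and $\operatorname{val}(\mathcal P^\delta)^k\to\operatorname{val}(\mathcal P^\delta)$.*

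*Proof. Step 1: the weights.* A positive design $\mathbf z$ carries the load $\mathrm P$-a.s. by (A2), and $\mathrm P_k$-a.s. because $\mathbf x_k$ does. So $J(\mathbf z)$ and $J_k(\mathbf z)$ are integrals of one bounded function, the sum in (2). By dominated convergence, $\int|p_k-p|\,\mathrm d\mu=2\int[p-p_k]_+\,\mathrm d\mu\to0$ (Scheffé's lemma). Therefore

$$
J_k(\mathbf z)\to J(\mathbf z)<\infty\qquad\text{for every positive }\mathbf z.\tag{5}
$$

In particular, by (3), large multiples of $\mathbf 1_m$ are feasible in $(\mathcal P^\delta)$.

Let $\mathbf x$ be any feasible design of $(\mathcal P^\delta)$, and let $t>1$. By (3), $J(t\mathbf x)<\delta$. Apply Lemma 1 at $t\mathbf x$. As $\varepsilon\downarrow0$, the functions $g(t\mathbf x+\varepsilon\mathbf 1_m,\cdot)$ converge to $g(t\mathbf x,\cdot)$, and they are $\mathrm P$-a.s. dominated by the bounded function $\|\mathbf y(t\mathbf x,\cdot)\|^2$. Hence $J(t\mathbf x+\varepsilon\mathbf 1_m)<\delta$ for all small $\varepsilon>0$.

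For each such $\varepsilon$, (5) shows that $t\mathbf x+\varepsilon\mathbf 1_m$ is feasible in $(\mathcal P^\delta)^k$ for large $k$. Thus $\limsup_kw(\mathbf x_k)\le t\,w(\mathbf x)+m\varepsilon$. Letting $\varepsilon\downarrow0$, then $t\downarrow1$, and taking the infimum over $\mathbf x$, we obtain

$$
\limsup_{k\to\infty}w(\mathbf x_k)\le\operatorname{val}(\mathcal P^\delta)<\infty.\tag{6}
$$

Since designs are non-negative, $\{\mathbf x_k\}$ is bounded.

*Step 2: the limit design.* Pass to any subsequence with $\mathbf x_k\to\mathbf x_0$. Clearly $\mathbf x_0\ge\underline{\mathbf x}$. Lemma 1 and Fatou's lemma give

$$
J(\mathbf x_0)=\int_{\{p>0\}}\lim_{k\to\infty}\big[g(\mathbf x_k,\omega)\,p_k(\omega)\big]\,\mu(\mathrm d\omega)\le\liminf_{k\to\infty}J_k(\mathbf x_k)\le\delta.
$$

So $\mathbf x_0$ is feasible, and by (6) it is optimal.

*Step 3: the states.* Outside a single $\mu$-null set, $\mathbf s_k(\omega)=\mathbf s(\mathbf x_k,\omega)$ whenever $p_k(\omega)>0$. For $\mathrm P$-almost every $\omega$, we have $p_k(\omega)\to p(\omega)>0$, and $\mathbf x_0$ carries $\mathbf f(\omega)$. Lemma 1 and the formula $s_i=\sqrt{x_i}\,y_i$ then give $\mathbf s_k(\omega)\to\mathbf s(\mathbf x_0,\omega)$ $\mathrm P$-a.s. ∎

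*Remark 1.* Like the original theorem, Theorem 1 starts from given optimal solutions. They exist whenever $\mathrm P_k$ satisfies (A2). Indeed, the set of feasible designs is non-empty by (3) and closed by Lemma 1 and Fatou's lemma, and $w$ has compact level sets in $\mathbb R^m_+$.

## 5 Measures without densities

The density assumption prevented Evgrafov and Patriksson (2003a, Sect. 7) from applying their theorem to discretizations of $\mathrm P$, so they first imposed a positive lower bound on the design. For continuous loads, neither the densities nor that bound is necessary. Although $g$ need not be jointly continuous (Example 1), it has the following property.

**Lemma 2.** *If $\Omega$ is a metric space and $\mathbf f$ is continuous, then $g$ is lower semi-continuous on $\mathbb R^m_+\times\Omega$.*

*Proof.* Let $(\mathbf x_k,\omega_k)\to(\mathbf x,\omega)$ and $g(\mathbf x_k,\omega_k)\to\gamma<\infty$. We must show that $g(\mathbf x,\omega)\le\gamma$. By (2), a subsequence of $\mathbf y_k=\mathbf y(\mathbf x_k,\omega_k)$ converges to a solution $\mathbf v$ of (1). Setting its components outside $\mathcal I(\mathbf x)$ to zero gives another solution $\overline{\mathbf v}$.

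Take $\mathbf r\in\ker\mathsf A(\mathbf x)$. For large $k$, let $\mathbf r_k$ have the components $\sqrt{x_i/x_{k,i}}\,r_i$ for $i\in\mathcal I(\mathbf x)$, and zero otherwise. Then $\mathbf r_k\in\ker\mathsf A(\mathbf x_k)$. A solution has least norm exactly when it is orthogonal to the kernel, so $\mathbf y_k^T\mathbf r_k=0$, and in the limit $\overline{\mathbf v}^T\mathbf r=0$. Hence $\overline{\mathbf v}=\mathbf y(\mathbf x,\omega)$, and

$$
g(\mathbf x,\omega)\le\sum_{i=1}^m\big[\,|v_i|-\overline\sigma\sqrt{x_i}\,\big]_+^2=\gamma.\qquad∎
$$

**Theorem 2.** *Let $\Omega$ be a compact metric space with its Borel $\sigma$-algebra, let $\mathbf f$ be continuous, let $\delta>0$, and assume* (A2). *Suppose that $\mathrm P_k\to\mathrm P$ weakly, and let $\mathbf x_k$ be an optimal design of $(\mathcal P^\delta)^k$. Then $\{\mathbf x_k\}$ is bounded, and each of its limit points $\mathbf x_0$ is an optimal design of $(\mathcal P^\delta)$. Along the corresponding subsequence, $\mathbf s(\mathbf x_k,\cdot)\to\mathbf s(\mathbf x_0,\cdot)$ $\mathrm P$-a.s.*

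*Proof.* The sum in (2) is bounded and continuous in $\omega$, so (5) follows from weak convergence. The rest of Step 1 is unchanged and gives (6).

Let $\mathbf x_k\to\mathbf x_0$ along a subsequence. Skorokhod's representation theorem (Billingsley 1999, Theorem 6.7) states that if $\mathrm P_k\to\mathrm P$ weakly on a separable metric space, then some probability space supports random elements $\xi_k,\xi$ with laws $\mathrm P_k,\mathrm P$ such that $\xi_k\to\xi$ a.s. By Lemma 2 and Fatou's lemma,

$$
J(\mathbf x_0)=\mathbb E\,g(\mathbf x_0,\xi)\le\liminf_{k\to\infty}\mathbb E\,g(\mathbf x_k,\xi_k)=\liminf_{k\to\infty}J_k(\mathbf x_k)\le\delta.
$$

Thus $\mathbf x_0$ is feasible, and it is optimal by (6). It carries the load $\mathrm P$-a.s., so Lemma 1 gives the convergence of the states. ∎

*Remark 2.* The problem $(\mathcal P^\delta)^k$ determines its state only $\mathrm P_k$-a.s., and $\mathrm P_k$ may now be singular with respect to $\mathrm P$. This is why Theorem 2 refers to the particular version $\mathbf s(\mathbf x_k,\cdot)$, whereas Theorem 1 allows any version.

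## 6 Conclusions

The stability of the relaxed problem rests on two facts. For a fixed load, the stress violation depends continuously on the design as a function with values in $[0,\infty]$. Scaling a design by $t\ge1$ divides the violation by at least $t$. Both facts are elementary in the variables $y_i=s_i/\sqrt{x_i}$, so the proof needs no sensitivity estimate for the forces and no auxiliary family of optimization problems.

The argument keeps $\delta>0$ fixed and gives no rate of convergence. Example 3 of Evgrafov and Patriksson (2003a) shows that stability can fail if $\delta$ tends to zero while the measure varies.
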